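\documentclass[11pt]{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\hz}{\hat{z}}
\newcommand{\TV}{d_{\mathrm{TV}}}

\title{A Short Proof that Invertible Generators Have Small Encoders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The encoder of a variational autoencoder has to represent the posterior of its generator. Pareek and Risteski showed that if the generator is smooth and strongly invertible and the noise is small, an encoder only polynomially larger than the generator can do so in total variation distance. Their proof combines a gradient descent warm start with stochastic calculus and the theory of reflected diffusions.

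We give an elementary, self-contained proof. The encoder runs the Langevin algorithm from the origin and adds Gaussian noise once more at the end. We couple it to a chain whose law is exactly the posterior, and observe that the difference between the two chains performs gradient descent on the reconstruction error, up to small perturbations. No warm start, convexity or stochastic calculus is needed. The argument also allows more noise than the original and uses only two derivatives of the generator.
\end{abstract}

\section{Introduction}

A variational autoencoder (VAE) \citep{kingma} pairs a \emph{generator}, which turns a Gaussian latent $z$ into an observation $x$, with an \emph{encoder}, which approximates the posterior $p(z|x)$. A small generator need not have a posterior with a small description, so one would like conditions under which it does. \citet{PR} identified strong invertibility as such a condition. Their main theorem says that a smooth, bi-Lipschitz generator with small noise has an encoder of polynomially related size.

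Their proof is long because the posterior need not be log-concave. They use gradient descent to reach a ball on which it is log-concave. They show that Langevin diffusion stays in this ball using It\^o's lemma, a comparison theorem for stochastic differential equations, and a bound for Cox--Ingersoll--Ross processes. They then pass to a reflected diffusion and invoke the mixing and discretization theorems of \citet{bubeck}. Most of this work goes into controlling where the sampler is, which suggests the following.

\medskip
{\bf Question:} \emph{Can the encoder be analyzed without confining it to a region where the posterior is log-concave?}
\medskip

We show that it can. We compare the encoder with a companion chain that has the posterior as its law at every step. The two chains approach each other as long as the \emph{companion} reconstructs $x$ well, even when the encoder is far away. Since the law of the companion is known, Markov's inequality and a union bound suffice to control it. Apart from calculus and basic probability, we use only Liouville's theorem that Hamiltonian flows preserve volume.

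\section{Our Results}

{\bf Setup:} We work in the model of \citet{PR}. A neural network is a directed acyclic graph in which each non-input node applies an activation function, or the identity, to an affine function of its predecessors. Outputs are non-input nodes. The parameters are the edge weights and the biases.

\begin{definition}[Latent Gaussian]
Given a network $G:\R^d\to\R^d$ and $\beta>0$, the \emph{latent Gaussian} draws independent $z,\zeta\sim\N(0,I)$ and outputs $x=G(z)+\beta\zeta$.
\end{definition}

\begin{definition}[Deep Latent Gaussian]
Given networks $G_1,\dots,G_\ell$ and variances $\beta_1^2,\dots,\beta_\ell^2$, the \emph{deep latent Gaussian} starts from $z_0\sim\N(0,I)$, draws $z_i\sim\N(G_i(z_{i-1}),\beta_i^2I)$ for $i=1,\dots,\ell$, and outputs $z_\ell$.
\end{definition}

We need two assumptions on the generator.

\begin{assumption}[Strong invertibility]\label{as-inv}
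$G$ is a bijection of $\R^d$, and for some $m>0$ we have $\|G(z)-G(y)\|\ge m\|z-y\|$ for all $y,z$.
\end{assumption}

\begin{assumption}[Smoothness]\label{as-smooth}
$G$ is $M$-Lipschitz and twice continuously differentiable, with $\|\nabla^2G(z)\|_{op}\le M_2$ for all $z$.
\end{assumption}

{\bf Remark 1:} It follows that the Jacobian $J(z)$ of $G$ is a square matrix with singular values in $[m,M]$, and that $\|J(z)-J(y)\|_{op}\le M_2\|z-y\|$.

\medskip
Constants hidden by $O(\cdot)$ depend only on $m,M,M_2$. We write $\rho(t)=t^2$, and $\TV$ for the total variation distance between distributions, or between the laws of random variables.

\begin{theorem}[Main, invertible generator]\label{thm-main}
There is a constant $c=c(m,M,M_2)>0$ with the following property. Let $G$ be a network with $N$ parameters and differentiable activation $\sigma$ that satisfies Assumptions~\ref{as-inv} and~\ref{as-smooth}. Let $\epsilon\in(0,1)$ and
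\begin{equation}\label{eq-beta}
0<\beta\le\frac{c}{\sqrt{d+\log(1/\epsilon)}}.
\end{equation}
Then there are a deep latent Gaussian with activations $\{\sigma,\sigma',\rho\}$ and $N'=O\big(N/(\beta\epsilon)^5\big)$ parameters, and an affine network $\phi$ with $O(N')$ parameters, such that the following holds. With probability at least $1-e^{-4d}$ over $x$ drawn from the latent Gaussian, the output distribution $q(z|x)$ of the deep latent Gaussian with parameter values $\phi(x)$ satisfies
\[ \TV\big(q(z|x),p(z|x)\big)\le\epsilon. \]
\end{theorem}

{\bf Remark 2:} This implies Theorem 1 of \citet{PR}, which gives size $O(N\cdot\mathrm{poly}(d,1/\beta,1/\epsilon))$ and failure probability exponentially small in $d$ when $\beta\le O\big(1/(d^{1.5}\sqrt{\log(d/\epsilon)})\big)$. Like \eqref{eq-beta}, their hypothesis is a smallness condition. It abbreviates the explicit threshold in their Lemma 3, where the argument of the logarithm is at least $8d/\epsilon$. Since $d+\log(1/\epsilon)\le d^3\log(8d/\epsilon)$, condition \eqref{eq-beta} covers their regime. We do not need their bound on third derivatives or their normalization $G(0)=0$.

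\medskip
{\bf Remark 3:} The same paper also gives a conditional lower bound for non-invertible generators. That result is independent of the upper bound, and we do not revisit it.

\section{Related Work}

In applied work, a fixed number of Langevin steps has been used as an inference model, for example by \citet{nijkamp}. The idea of proving a size bound by writing each step as a layer of a deep latent Gaussian, using backpropagation \citep{rumelhart}, is taken from \citet{PR}. Theirs is the closest work, and contains the only earlier proof of the theorem that we know of.

In theoretical work on related non-log-concave targets, there are two common approaches. \citet{nickl} and \citet{altmeyer} start the sampler in a region of local log-concavity and compare the posterior with a globally log-concave surrogate. \citet{chen} and \citet{gong} derive low-temperature Poincar\'e inequalities from conditions of Polyak--\L{}ojasiewicz type. Both approaches need a further theorem on the convergence of the discretized sampler. We use neither approach.

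Several of our tools are standard. Driving the algorithm and a stationary process by the same noise, and balancing contraction against one-step error, is the method of \citet{dalalyan} and \citet{durmus} for strongly log-concave targets. That a Langevin step is one leapfrog step of Hamiltonian Monte Carlo is explained by \citet{neal}, and \citet{mangoubi} analyze numerical Hamiltonian Monte Carlo by comparison with the exact chain. Converting closeness in distance into closeness in total variation through a last noisy step is also well known \citep{roberts,polyanskiy,chae}, as is the geometric decay of the residual under gradient descent when the Jacobian is well conditioned \citep{polyak,oymak}. The step we have not seen elsewhere is to apply this last fact to the \emph{difference} of two coupled chains (Lemma~\ref{lem-contract}). It replaces both the warm start and log-concavity.

\section{Proof Overview}

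Let $\hz=G^{-1}(x)$, and let $Z_k$ be the Langevin iterates started at $0$. The proof has three parts.
\begin{enumerate}
\item We use the noise of $Z_k$ as the initial velocity of a Hamiltonian flow. This gives a chain $Y_k$ that has exactly the posterior law and obeys almost the same recursion as $Z_k$.
\item The noise cancels in $Z_k-Y_k$. While $G(Y_k)$ is close to $x$, the point $\hz+(Z_k-Y_k)$ follows perturbed gradient descent on $\frac12\|G(z)-x\|^2$. It therefore approaches $\hz$, which means that $Z_k$ approaches $Y_k$.
\item A last addition of Gaussian noise turns this into a total variation bound, and backpropagation implements each step with $O(N)$ parameters.
\end{enumerate}
The point $\hz$ and the chain $Y_k$ appear only in the analysis. The encoder computes neither.

\section{Main ingredients: Theorem \ref{thm-main}}

For a given $x$, write $\pi$ for the posterior $p(\cdot|x)$. By Bayes' rule $\pi\propto e^{-L}$, where
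\begin{equation}\label{eq-L}
L(z)=\frac{\|z\|^2}{2}+\frac{\|G(z)-x\|^2}{2\beta^2},\qquad
\nabla L(z)=z+\frac{g(z)}{\beta^2},\qquad g(z):=J(z)^T(G(z)-x).
\end{equation}
Put $\delta=\beta\epsilon$ and
\[
s=\beta\delta^2,\qquad \eta=\frac{s^2}{2\beta^2}=\frac{\delta^4}{2},\qquad \tau=\beta\delta,\qquad n=\lceil\delta^{-5}\rceil .
\]
The mean of one Langevin step is
\[ T(z):=z-\tfrac{s^2}{2}\nabla L(z)=z-\eta\beta^2z-\eta\, g(z). \]
With independent $\xi_0,\dots,\xi_n\sim\N(0,I)$, the encoder is
\begin{equation}\label{eq-encoder}
Z_0=0,\qquad Z_{k+1}=T(Z_k)+s\xi_k\quad(0\le k<n),\qquad\text{output } Z_n+\tau\xi_n .
\end{equation}

The analysis uses the radius $R:=\sqrt{24(d+\log(1/\delta))}$. We always take $c\le1/48$, and no hidden constant will depend on $c$. By \eqref{eq-beta}, $(\beta R)^2\le24c^2+24\beta^2\log(1/\beta)\le48c$, so
\begin{equation}\label{eq-small}
\eta\le\delta\le\beta\le\beta R\le\sqrt{48c}\le1 .
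\end{equation}
Every smallness condition we need will follow from \eqref{eq-small}.

\subsection{Part 1: A stationary companion chain}

Define the energy $H(y,\xi)=L(y)+\frac12\|\xi\|^2$. By \eqref{eq-L},
\begin{equation}\label{eq-low}
H(y,\xi)\le R^2/2\quad\Longrightarrow\quad \|y\|\le R,\quad\|\xi\|\le R,\quad\|G(y)-x\|\le\beta R .
\end{equation}
Posterior samples have low energy. The reason is that the latent which generated $x$ is itself a posterior sample, and at that point $2L$ is a $\chi^2$ variable with $2d$ degrees of freedom.

\begin{lemma}[Low energy]\label{lem-energy}
With probability at least $1-e^{-4d}$ over $x$, independent $Y\sim\pi$ and $\xi\sim\N(0,I)$ satisfy
\[ \Pr\big[H(Y,\xi)>R^2/2\big]\le\delta^6\qquad\text{and}\qquad\E\|\nabla L(Y)\|=O(R/\beta). \]
\end{lemma}

The companion chain moves by the map $\Phi(y,\xi):=\gamma(s)$, where $\gamma$ solves Newton's equation
\[ \gamma''=-\nabla L(\gamma),\qquad\gamma(0)=y,\qquad\gamma'(0)=\xi . \]
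The Langevin step $T(y)+s\xi$ is the second-order Taylor approximation of $\gamma(s)$.

\begin{lemma}[Hamiltonian step]\label{lem-ham}
The map $\Phi$ is well defined, and:
\begin{enumerate}
\item[(a)] if $Y\sim\pi$ and $\xi\sim\N(0,I)$ are independent, then $\Phi(Y,\xi)\sim\pi$;
\item[(b)] if $H(y,\xi)\le R^2/2$, then $\|\Phi(y,\xi)-T(y)-s\xi\|=O(\eta Rs)$.
\end{enumerate}
\end{lemma}

Both lemmas are proved in Appendix~\ref{A-companion}.

\subsection{Part 2: Contraction from a cold start}

Since $L$ need not be convex, $T$ may increase Euclidean distances. We measure a difference $w$ instead by
\[ V(w):=\|G(\hz+w)-x\| . \]
The function $V$ is $M$-Lipschitz and satisfies $m\|w\|\le V(w)\le M\|w\|$.

\begin{lemma}[Contraction]\label{lem-contract}
There is a constant $0<c_0\le\min\{1,M^{-2}\}$, depending only on $m,M,M_2$, such that whenever $\beta$, $\eta$, $\|G(y)-x\|$ and $\eta V(z-y)$ are all at most $c_0$,
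\[ V\big(T(z)-T(y)\big)\le(1-m^2\eta/2)\,V(z-y). \]
\end{lemma}

Only $y$ has to be near $\hz$. The point $z$ may be at a distance of order $1/\eta$, which is why the encoder can start at the origin. The proof is in Appendix~\ref{A-contract}.

\subsection{Part 3: Smoothing and neural simulation}

The final noise level $\tau$ must be large enough to hide the remaining gap between the chains, and small enough to leave $\pi$ almost unchanged.

\begin{lemma}[Smoothing]\label{lem-smooth}
Suppose that $Y\sim\pi$ and $\Pr[\|Z-Y\|>r]\le\alpha$. If $\xi\sim\N(0,I)$ is independent of $(Y,Z)$, then
\[ \TV(Z+\tau\xi,\pi)\le\alpha+r/\tau+\tau\,\E\|\nabla L(Y)\| . \]
\end{lemma}

It remains to count the parameters in one step.

\begin{lemma}[Backpropagation]\label{lem-net}
The map $T$ is computed by a network with $O(N)$ parameters and activations $\{\sigma,\sigma',\rho\}$. The only parameters that depend on $x$ are $d$ biases, equal to $-x_1,\dots,-x_d$.
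\end{lemma}

Appendix~\ref{A-main} proves these two lemmas and then the theorem.

\section{Conclusion}

Strong invertibility makes the reconstruction error decay under gradient descent. Applied to the difference of two coupled chains, the same calculation shows that the Langevin algorithm samples the posterior, and this yields a small encoder. We chose the parameters to keep the proof short and did not optimize the exponent $5$. It would be interesting to know whether an equally short argument removes the dependence on $\epsilon$ from \eqref{eq-beta}.

\appendix

\section{Proofs of Lemmas \ref{lem-energy} and \ref{lem-ham}: The Companion Chain}\label{A-companion}

\begin{proof}[Proof of Lemma \ref{lem-energy}]
If $x=G(z)+\beta\zeta$, then $L(z)=(\|z\|^2+\|\zeta\|^2)/2$. The law of $z$ given $x$ is $\pi$, and $\E e^{t^2/4}=\sqrt2$ for $t\sim\N(0,1)$. Hence
\[ \E_x\,\E_{Y\sim\pi}\,e^{L(Y)/2}=\E\, e^{(\|z\|^2+\|\zeta\|^2)/4}=2^d . \]
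By Markov's inequality, $\E_{Y\sim\pi}e^{L(Y)/2}\le e^{5d}$ with probability at least $1-e^{-4d}$ over $x$. For such $x$, Markov's inequality again gives
\[ \Pr[H(Y,\xi)>R^2/2]\le e^{5d}\,2^{d/2}\,e^{-R^2/4}\le\delta^6 . \]
Jensen's inequality gives $\E L(Y)\le10d$, and so $\E\sqrt{2L(Y)}\le R$. The second claim follows because $\|\nabla L\|\le(1+M/\beta)\sqrt{2L}$ by \eqref{eq-L}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-ham}]
The pair $(\gamma,\gamma')$ follows the $C^1$ vector field $(y,\xi)\mapsto(\xi,-\nabla L(y))$, and
\[ \tfrac{d}{dt}H(\gamma,\gamma')=\langle\nabla L(\gamma)+\gamma'',\gamma'\rangle=0 . \]
The sublevel sets of $H$ are compact, so the solution exists for all time.

(a) Liouville's theorem states that the flow of a divergence-free $C^1$ vector field preserves Lebesgue measure. Our field is divergence-free and its flow also preserves $H$. It therefore preserves the density proportional to $e^{-H}$, which is the law of $(Y,\xi)$. The first marginal of this law is $\pi$.

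(b) By conservation of energy, \eqref{eq-low} and \eqref{eq-small}, we have $\|\gamma'\|\le R$ and $\|G(\gamma)-x\|\le1$ at all times. Differentiating \eqref{eq-L} gives
\[ \|\nabla^2L(\gamma)\|_{op}\le1+\beta^{-2}\big(M^2+M_2\|G(\gamma)-x\|\big)=O(\beta^{-2}). \]
Thus $\gamma'''=-\nabla^2L(\gamma)\gamma'$ has norm $O(R/\beta^2)$. By Taylor's theorem, $\gamma(s)$ differs from $y+s\xi-\frac{s^2}{2}\nabla L(y)=T(y)+s\xi$ by $O(Rs^3/\beta^2)=O(\eta Rs)$.
\end{proof}

\section{Proof of Lemma \ref{lem-contract}: Contraction}\label{A-contract}

\begin{proof}
Let $w=z-y$, $A=J(\hz+w)$ and $u=G(\hz+w)-x$, so that $\|u\|=V(w)$ and $A^Tu=g(\hz+w)$. Expanding the right side verifies the identity
\[
g(z)-g(y)-A^Tu=(J(z)-A)^Tu+J(z)^T\big(G(z)-G(y)-u\big)+(J(z)-J(y))^T(G(y)-x).
\]
Each of the three terms has norm at most $MM_2\|y-\hz\|\,\|w\|$. For the first and third, this is because $J$ is $M_2$-Lipschitz and $G$ is $M$-Lipschitz. For the second, use
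\[ G(z)-G(y)-u=\int_0^1\big(J(y+tw)-J(\hz+tw)\big)w\,dt . \]
Since $\|y-\hz\|\le c_0/m$, $\|w\|\le\|u\|/m$ and $\beta^2\le c_0$, we obtain
\begin{equation}\label{eq-gd}
T(z)-T(y)=w-\eta A^Tu+\Delta,\qquad\|\Delta\|=O(c_0\eta\|u\|).
\end{equation}

The eigenvalues of $AA^T$ lie in $[m^2,M^2]$, and we have $\eta\le M^{-2}$ and $\eta\|u\|\le c_0$. Taylor's theorem for $G$ at $\hz+w$ therefore gives
\[
V(w-\eta A^Tu)\le\|(I-\eta AA^T)u\|+\tfrac12M_2\eta^2M^2\|u\|^2\le(1-m^2\eta)\|u\|+O(c_0\eta\|u\|).
\]
As $V$ is $M$-Lipschitz, the term $\Delta$ in \eqref{eq-gd} adds another $O(c_0\eta\|u\|)$. For small enough $c_0$, the two error terms sum to at most $m^2\eta\|u\|/2$.
\end{proof}

\section{Proof of Theorem \ref{thm-main}: Smoothing and Neural Simulation}\label{A-main}

\begin{proof}[Proof of Lemma \ref{lem-smooth}]
For a $C^1$ density $f$ and a vector $v$, integrate $|f(z)-f(z-v)|\le\int_0^1|\langle v,\nabla f(z-tv)\rangle|\,dt$ over $z$ to get
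\[ \TV\big(f,f(\cdot-v)\big)\le\int|\langle v,\nabla f(z)\rangle|\,dz . \]
For $f=\N(0,\tau^2I)$, the right side is $\E|\langle v,\xi\rangle|/\tau\le\|v\|/\tau$. Conditioning on $(Y,Z)$ then gives $\TV(Z+\tau\xi,Y+\tau\xi)\le\alpha+r/\tau$.

For $f=\pi$, the right side is $\E|\langle v,\nabla L(Y)\rangle|$. Averaging over $v=\tau\xi$ gives $\TV(Y+\tau\xi,\pi)\le\tau\,\E\|\nabla L(Y)\|$. Add the two bounds.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-net}]
Evaluate $G(z)$, keeping the pre-activation $a_j$ of every node $j$, and form $u=G(z)-x$ using the biases $-x_i$. Let $u_{(j)}$ be the coordinate of $u$ belonging to $j$ if $j$ is an output node, and $0$ otherwise. In reverse topological order, compute
\[ \lambda_j=\sigma'(a_j)\Big(u_{(j)}+\sum_{k:\,j\to k}\theta_{jk}\lambda_k\Big), \]
where $\theta_{jk}$ is the weight of the edge $j\to k$, and the factor $\sigma'(a_j)$ is omitted at input and identity nodes. By the chain rule, the values $\lambda_j$ at the inputs form the vector $J(z)^Tu=g(z)$. Each product takes a constant number of nodes, since $ab=(\rho(a+b)-\rho(a-b))/4$. Each node and edge of $G$ thus costs a constant number of parameters. Finally, $T(z)=(1-\eta\beta^2)z-\eta g(z)$ costs $O(d)=O(N)$ more.
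\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
\emph{Size.} The encoder \eqref{eq-encoder} is a deep latent Gaussian. It has $n$ layers with mean $T$ and variance $s^2$, the first of which multiplies its input by $0$ before applying $T$. The last layer has the identity as its mean and variance $\tau^2$. By Lemma~\ref{lem-net}, there are $N'=O(nN)=O(N/(\beta\epsilon)^5)$ parameters. Each is a constant or a coordinate of $-x$, so an affine network $\phi$ of size $O(N')$ outputs them all.

\medskip
\emph{Coupling.} Fix an $x$ for which the conclusions of Lemma~\ref{lem-energy} hold. Draw $Y_0\sim\pi$ independently of the $\xi_k$, and set $Y_{k+1}=\Phi(Y_k,\xi_k)$. Each $Y_k$ is independent of $\xi_k$, and has law $\pi$ by Lemma~\ref{lem-ham}(a). By a union bound, the event
\[ \mathcal{E}=\{H(Y_k,\xi_k)\le R^2/2\ \text{ for all } 0\le k<n\} \]
fails with probability at most $n\delta^6\le2\delta$.

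Suppose that $\mathcal{E}$ holds, and write $V_k=V(Z_k-Y_k)$ and $\kappa=m^2\eta/2$. By Lemma~\ref{lem-ham}(b), $Z_{k+1}-Y_{k+1}$ is within $O(\eta Rs)$ of $T(Z_k)-T(Y_k)$. Since $V$ is $M$-Lipschitz, there is a constant $C=C(m,M,M_2)$ with
\begin{equation}\label{eq-step}
V_{k+1}\le V\big(T(Z_k)-T(Y_k)\big)+\kappa\,CRs .
\end{equation}
We show by induction that
\begin{equation}\label{eq-ind}
V_k\le(1-\kappa)^kMR+CRs\qquad(0\le k\le n).
\end{equation}
For $k=0$, \eqref{eq-low} gives $V_0\le M\|Y_0\|\le MR$. If \eqref{eq-ind} holds for some $k<n$, then $\eta V_k\le(M+C)\beta R$. Also $\|G(Y_k)-x\|\le\beta R$ by \eqref{eq-low}. By \eqref{eq-small}, the hypotheses of Lemma~\ref{lem-contract} hold once $c$ is small enough. Then \eqref{eq-step} gives $V_{k+1}\le(1-\kappa)V_k+\kappa CRs$, which implies \eqref{eq-ind} for $k+1$.

Now $(1-\kappa)^n\le e^{-m^2/(4\delta)}=O(\delta^3)$, and $\delta^3\le s$. Hence, on $\mathcal{E}$,
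\[ \|Z_n-Y_n\|\le V_n/m=O(Rs). \]

\emph{Total variation.} Since $Y_n\sim\pi$ and $\xi_n$ is independent of $(Y_n,Z_n)$, Lemmas~\ref{lem-smooth} and~\ref{lem-energy} give
\[
\TV(Z_n+\tau\xi_n,\pi)\le2\delta+O(Rs/\tau)+O(\tau R/\beta)=O(R\delta)=O(\beta R)\cdot\epsilon .
\]
By \eqref{eq-small}, this is at most $\epsilon$ when $c$ is small enough.
\end{proof}

\end{document}
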